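\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{^{\top}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\bf Conditioning-Free Residual Bounds for\\ Network Flows that Solve Linear Equations}
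\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the equation $\bz=\bH\by$ be distributed over a network, with one unit-norm row per node. If it is consistent and the network is uniformly jointly strongly connected, it is solved by the ``consensus + projection'' flow, and by the ``projection consensus'' flow started on the local hyperplanes. We prove a stronger statement that covers every equation, consistent or not: the residual at each node is asymptotically at most a constant times the least squares residual, and the constant is independent of $\bH$ and $\bz$. Among time-varying directed networks with bounded weights, such a constant exists if and only if a scalar quantity, the hop number, is finite. This condition is strictly weaker than uniform joint strong connectivity. We then study the worst-case constant for the average of the states. For the first flow we take balanced networks whose algebraic connectivity is always at least $\lambda$. For the second we take connected undirected networks whose nonzero Laplacian eigenvalues always lie in $[\lambda,\Lambda]$. With $m\geq2$ unknowns and unrestricted network size, the constant equals an explicit number $g$ for fixed networks, and lies between $g^{m-1}$ and $g^m$ for switching networks.
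\end{abstract}

\section{Introduction}

Consensus dynamics combined with local projections allow a network to find a point common to several convex sets, each known to one node \cite{nedic10,shitac}. When the sets are hyperplanes, the network solves a linear equation $\bz=\bH\by$ whose rows are stored at different nodes \cite{mou15,anderson16,liu16}.

Shi, Anderson and Helmke \cite{sah} analyzed two such solvers in continuous time, the ``consensus + projection'' flow and the ``projection consensus'' flow. Their main result \cite[Theorems 1--4]{sah} is that both reach a solution, provided one exists, under joint connectivity conditions that need no dwell time. For inconsistent equations they obtained approximation results on special networks \cite[Theorems 6--8]{sah}.

An arbitrarily small error in $\bz$ can make an overdetermined equation inconsistent, so it is natural to ask for a convergence theorem that survives such errors. The usual perturbation argument gives a bound that deteriorates as $\bH$ becomes ill-conditioned. We show that the residual need not deteriorate in this way, and we identify exactly the networks on which it does not. Throughout, the weights are bounded and the second flow starts on the local hyperplanes. Our contributions are the following.

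\begin{itemize}
\item For either flow, the bound
$$
\limsup_{t\to\infty}\|\bH\bx_i(t)-\bz\|\leq R\,\min_{\by}\|\bH\by-\bz\|
$$
holds with one constant $R$ for all equations if and only if the network has finite hop number (Theorem \ref{thm:main}). Uniformly jointly strongly connected networks have this property, and for them we also give a finite-time bound (Theorem \ref{thm:ujsc}). On these networks, the main result of \cite{sah} corresponds to a zero right-hand side. Under the bidirectional connectivity condition of \cite{sah}, the constant may have to depend on $\bH$ (Proposition \ref{prop} and Example 2).

\item For the average state, on balanced networks (first flow) or undirected networks (second flow) with spectral bounds at every instant, we find the optimal constant for fixed networks. For switching networks we find its exact exponential growth rate in the number of unknowns (Theorem \ref{thm:sharp}). These are worst cases over networks of all sizes.

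\item For balanced networks that are only jointly connected, we remove the rank condition, the restriction on initial values and the two structural assumptions from \cite[Theorem 7]{sah} (Theorem \ref{thm:joint}).
\end{itemize}

The main tool is an induction over the singular directions of $\bH$, from the smallest singular value to the largest. Each step divides once and multiplies once by the same singular value, so the conditioning cancels.

Section \ref{sec:problem} sets up the problem and reviews related work. Section \ref{sec:general} treats general directed networks, and Section \ref{sec:ls} treats least squares accuracy on balanced networks. Section \ref{sec:examples} gives examples and Section \ref{sec:conclusions} concludes.

\subsection*{Notation and Terminology}

Vectors and matrices are in bold, $\|\cdot\|$ is the Euclidean norm, and $\mb1$ is the all-ones vector. An $N\times N$ matrix acts blockwise on $(\mathbb{R}^m)^N$. Differential equations hold for almost every $t$. The positive constants $c$ and $C$ may change from line to line.

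\section{Problem Definition}\label{sec:problem}

\subsection{Linear Equations}

Let $\V=\{1,\dots,N\}$ with $N\geq2$, and consider
\begin{equation}\label{eq}
\bz=\bH\by,\qquad \bH\in\mathbb{R}^{N\times m},\quad \bz\in\mathbb{R}^N .
\end{equation}
Node $i$ knows the row $\bh_i\T$ and the entry $z_i$. As in \cite{sah}, $\|\bh_i\|=1$. The projection onto $\mathcal{A}_i=\{\by:\bh_i\T\by=z_i\}$ is $P_i(\by)=\by-\bh_i(\bh_i\T\by-z_i)$. We write $r$ for the rank of $\bH$, $\sigma_1\geq\dots\geq\sigma_r>0$ for its singular values, and
$$
\rho=\min_{\by}\|\bH\by-\bz\|
$$
for the least squares residual.

\subsection{Network Communication Structures}

A \emph{network} is a family of measurable weights $a_{ij}:[0,\infty)\to[0,a^\ast]$ with $a_{ii}=0$. Node $i$ hears node $j$ when $a_{ij}(t)>0$. Both the switching signal and the gain $K$ of \cite{sah} are absorbed into the weights. The Laplacian is given by $(\bL(t)\bq)_i=\sum_ja_{ij}(t)(q_i-q_j)$. The network is \emph{balanced} if $\mb1\T\bL(t)=0$ for all $t$, \emph{undirected} if $a_{ij}=a_{ji}$, and \emph{fixed} if the weights are constant.

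Following \cite{sah}, the network is \emph{$\delta$-uniformly jointly strongly connected} ($\delta$-$\mathsf{UJSC}$) with window $T$ if, for every $s\geq0$, the arcs $(j,i)$ with $\int_s^{s+T}a_{ij}\geq\delta$ form a strongly connected digraph. Here $\delta,T>0$. It is $\delta$-$\mathsf{BIJC}$ if its graph is always bidirectional and, for every $s$, the arcs with $\int_s^\infty a_{ij}\geq\delta$ form a connected graph.

\begin{definition}
For $k\in\V$ consider the scalar system
\begin{equation}\label{hop}
q_k\equiv0,\qquad \dot q_i=\sum_ja_{ij}(t)\,(1+q_j-q_i),\quad i\neq k.
\end{equation}
The \emph{hop number} $B\leq\infty$ is the supremum of $\limsup_{t\to\infty}q_i(t)$ over all $i$, $k$ and all initial values.
\end{definition}

One may read $q_i(t)$ as the mean number of hops that the information at node $i$ has made since it last left node $k$. Periods without communication do not increase it.

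\subsection{Distributed Flows}

The ``consensus + projection'' flow and the ``projection consensus'' flow are, respectively,
\begin{align}
\dot\bx_i&=\sum_ja_{ij}(t)(\bx_j-\bx_i)+P_i(\bx_i)-\bx_i,\label{cp}\\
\dot\bx_i&=\sum_ja_{ij}(t)\big(P_i(\bx_j)-P_i(\bx_i)\big).\label{pc}
\end{align}
Every initial value is \emph{admissible} for (\ref{cp}). For (\ref{pc}), admissible means $\bx_i(0)\in\mathcal{A}_i$ for all $i$, and then $\bx_i(t)\in\mathcal{A}_i$ for all $t$. Only admissible initial values are considered.

\begin{definition}
Fix a network and one of the flows. The \emph{approximation ratio} $R_m$ is the least constant such that
$$
\limsup_{t\to\infty}\max_{i\in\V}\|\bH\bx_i(t)-\bz\|\leq R_m\,\rho
$$
for all equations (\ref{eq}) with $m$ unknowns and all admissible initial values. If there is no such constant, $R_m=\infty$.
\end{definition}

Inconsistent equations show that $R_m\geq1$. Adding zero columns shows that $R_m$ is nondecreasing in $m$.

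\subsection{Discussions}

\subsubsection{Relation with Previous Work}

For consistent equations, convergence has been extended to cut-balanced networks \cite{pc17} and, in discrete time, to random networks \cite{yi20}. Necessary and sufficient graph conditions for exponential convergence of the discrete-time algorithm are given in \cite{liu17}. The behaviour of a continuous-time solver in the absence of solutions is also examined in \cite{liu16}.

Exact least squares solutions can be computed by changing the dynamics, either with diminishing gains \cite{llas,yi20} or with additional states \cite{wang19,yang20}. For the unmodified flows, the recent monograph \cite{ws26} presents the high-gain theorem for a fixed graph and the complete-graph theorem of \cite{sah}. Standard bounds on the bias of constant-step decentralized gradient descent, such as those in \cite{yuan16}, have problem-dependent constants. We are not aware of an earlier bound on the approximation ratio of these flows over switching networks that is uniform in $\bH$, or of a characterization of when it is finite.

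\subsubsection{Borrowed Ideas}

Lemma \ref{lem:rep} is a standard random evolution formula \cite{gh69}; see \cite{parasnis} for time-reversed chains in distributed averaging. Cutting a product of projections into blocks that contain every index is also standard, see for instance \cite{bt26}. Lemma \ref{lem:noise} is a network analogue of Needell's noise bound for the randomized Kaczmarz method \cite{needell}. The number $g$ in Section \ref{sec:ls} is a Kantorovich constant, of the kind familiar from the efficiency of least squares \cite{bw75}. The gap argument in the proof of Theorem \ref{thm:joint} follows \cite{noot}.

\section{Exact and Approximate Solutions}\label{sec:general}

\subsection{General Directed Networks}

Our main result is the following.

\begin{theorem}\label{thm:main}
There are $c,C>0$, depending only on $N$ and $a^\ast$, such that for each of the flows (\ref{cp}) and (\ref{pc}), every network and every $m\geq2$,
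$$
c\sqrt{B}\;\leq\;R_m\;\leq\;(CB)^{\min\{m,N\}}.
$$
In particular, $R_m$ is finite if and only if the hop number $B$ is finite.
\end{theorem}

Thus the two flows have a finite ratio on the same networks, and equations with two unknowns already decide whether they do.

\subsection{Uniformly Connected Networks}

\begin{theorem}\label{thm:ujsc}
Let the network be $\delta$-$\mathsf{UJSC}$ with window $T$. Then $B<\infty$. Moreover, there are $c,C>0$, depending only on $N,a^\ast,\delta,T$, such that along either flow, for every equation (\ref{eq}) and every admissible initial value,
$$
\|\bH\bx_i(t)-\bz\|\leq C\|\bH\by-\bz\|+\frac{Ce^{-c\sigma_r^2t}}{\sqrt t}\max_{j\in\V}\|\bx_j(0)-\by\|
$$
for all $\by\in\mathbb{R}^m$, $i\in\V$ and $t\geq1$.
\end{theorem}

\subsection{Discussion: Exact Solutions and Other Networks}

Suppose $B<\infty$ and $\rho=0$. Theorem \ref{thm:main} gives $\bH\bx_i(t)\to\bz$. If $r=m$, all states therefore converge to the unique solution. If $r<m$, their components in $\ker\bH$ obey $\dot\bq=-\bL(t)\bq$ along either flow. Hence the states converge to a common solution from all admissible initial values exactly when this scalar flow always reaches consensus. It does so on $\delta$-$\mathsf{UJSC}$ networks \cite{shisiam}. This recovers the $\delta$-$\mathsf{UJSC}$ part of \cite[Theorems 1--4]{sah}. Example 1 shows that $B<\infty$ is strictly weaker than $\delta$-$\mathsf{UJSC}$.

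A $\delta$-$\mathsf{BIJC}$ network can have $B=\infty$ (Example 2). Even then, exact convergence implies a bound whose constant depends on $\bH$.

\begin{proposition}\label{prop}
For every $\bH$ there is $C_{\bH}$ with the following property. Suppose that, on some network, one of the flows satisfies $\bH\bx_i(t)\to0$ for $\bz=0$, all $i$ and all admissible initial values. Then along that flow $\limsup_t\|\bH\bx_i(t)-\bz\|\leq C_{\bH}\rho$ for all $\bz$ and $i$.
\end{proposition}

This is a short consequence of a theorem of Aharoni, Duchet and Wajnryb \cite{adw} and Meshulam \cite{meshulam}. We use it in the form of \cite[Theorem 4.3]{bt26}: for a finite family of affine subspaces of $\mathbb{R}^m$ there is $C$ such that every finite composition $F$ of the projections onto them satisfies $\|F(\by)\|\leq\|\by\|+C$. None of our theorems depends on this fact.

\subsection{Preliminaries and Auxiliary Lemmas}

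\subsubsection{Backward Chains}

Consider, on a finite set of states, a system
\begin{equation}\label{sys}
\dot\bxi_\alpha=\sum_{\alpha'}c_{\alpha\alpha'}(t)\big(F_{\alpha\alpha',t}(\bxi_{\alpha'})-\bxi_\alpha\big).
\end{equation}
The rates $c_{\alpha\alpha'}\geq0$ are bounded and measurable. The maps $F_{\alpha\alpha',t}$ are affine and nonexpansive, with measurable and locally bounded coefficients. The \emph{backward chain} starts in a state $\alpha$ at time $t$, runs toward smaller times, and makes transitions at these rates.

\begin{lemma}\label{lem:rep}
Run the backward chain from $(\alpha,t)$ to time $s$. Let $F_1,\dots,F_n$ be the maps of its transitions in the order they are met, and let $X$ be its final state. Then $\bxi_\alpha(t)=\E\,[F_1\circ\dots\circ F_n(\bxi_X(s))]$.
\end{lemma}

\noindent{\it Proof.} The number $n$ is dominated by a Poisson variable, so the expectation is finite and locally bounded in $t$. Put $c_\alpha=\sum_{\alpha'}c_{\alpha\alpha'}$. Conditioning on the first transition, and using that the maps are affine, shows that the expectation solves
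$$
\bxi_\alpha(t)=e^{-\int_s^tc_\alpha}\bxi_\alpha(s)+\int_s^te^{-\int_\tau^tc_\alpha}\sum_{\alpha'}c_{\alpha\alpha'}(\tau)F_{\alpha\alpha',\tau}(\bxi_{\alpha'}(\tau))\,d\tau .
$$
This is the integral form of (\ref{sys}), whose solution is unique. \hfill$\square$

\medskip

Both flows have the form (\ref{sys}). For (\ref{pc}), take $\bxi_i=\bx_i$, so that $\dot\bxi_i=\sum_ja_{ij}(P_i(\bxi_j)-\bxi_i)$. For (\ref{cp}), give node $i$ two states $i$ and $\hat\imath$, and set $\bxi_i=\bx_i$ and $\bxi_{\hat\imath}=P_i(\bx_i)$. Multiplying (\ref{cp}) by $\mb I-\bh_i\bh_i\T$ gives the second of the equations
$$
\dot\bxi_i=\sum_ja_{ij}(\bxi_j-\bxi_i)+(\bxi_{\hat\imath}-\bxi_i),\qquad
\dot\bxi_{\hat\imath}=\sum_ja_{ij}\big(P_i(\bxi_j)-\bxi_{\hat\imath}\big).
$$
A transition that changes the node is a \emph{jump}. A jump that carries $P_i$ has \emph{label} $i$, and it necessarily leaves node $i$. All other transitions carry the identity. For both flows, the node occupied by the chain is itself a backward chain with rates $a_{ij}$. We call it the \emph{walk}.

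Put $\bar a=Na^\ast$ and $p=1/(1+\bar a)$. An unlabelled jump occurs only for (\ref{cp}), and only when a jump, of total rate at most $\bar a$, precedes the rate-one transition $i\to\hat\imath$. Hence, given the history up to any stopping time,
\begin{equation}\label{label}
\Prob(\text{there is a next jump and it is unlabelled})\leq1-p.
\end{equation}

\subsubsection{The Hop Number}

Let $\nu_k$ be the number of jumps the walk makes until it reaches node $k$ or time $0$. By Lemma \ref{lem:rep}, with $k$ absorbing, the solutions of (\ref{hop}) are
$$
q_i(t)=\E_{i,t}\,\nu_k+\E_{i,t}\big[q_X(0);\ \text{the walk avoids }k\big].
$$
Taking large constant initial values shows that $B=\infty$ unless
\begin{equation}\label{hit}
\lim_{t\to\infty}\Prob_{i,t}(\text{the walk avoids }k\text{ on }[0,t])=0\qquad\text{for all }i,k.
\end{equation}
If (\ref{hit}) holds, then
\begin{equation}\label{Bnu}
B=\max_{i,k}\limsup_{t\to\infty}\E_{i,t}\,\nu_k\geq1 .
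\end{equation}
Let $\Psi(t,s)$ be the nonnegative transition matrix of the homogeneous part of (\ref{hop}). Its row sums are the probabilities of avoiding $k$ on $[s,t]$. Since $\Psi(t,s)=\Psi(t,0)\Psi(s,0)^{-1}$, condition (\ref{hit}) implies the same limit on $[s,t]$ for every fixed $s$.

\subsubsection{Key Lemmas}

Call $[s,t]$ \emph{good} if, from every state at time $t$, all $N$ labels occur in $[s,t]$ with probability at least $p_0=(p/2)^N$. The next lemma is proved in Appendix A.

\begin{lemma}\label{lem:cover}
Suppose $B<\infty$, and put $\beta=N(B+2)/p$.
\begin{itemize}
\item[(i)] There is $s_0$ such that, from every state at any time $t\geq s\geq s_0$, the expected number of jumps until all labels have occurred or time $s$ is reached is at most $\beta$.
\item[(ii)] Every $s\geq0$ is the left endpoint of a good interval.
\end{itemize}
If the network is $\delta$-$\mathsf{UJSC}$, then $B<\infty$. In that case there are $\beta\geq1$ and $T_0$, depending only on $N,a^\ast,\delta,T$, such that (i) holds with $s_0=0$ and every interval of length $T_0$ is good.
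\end{lemma}

The point of the following estimate is that it contains only the first power of $1/\varsigma$.

\begin{lemma}\label{lem:noise}
Suppose $B<\infty$, and let $t\geq s\geq s_0$. Let $\bg_1,\dots,\bg_N$ be vectors of norm at most one in a nonzero Euclidean space, with $\sum_i(\bg_i\T\bu)^2\geq\varsigma^2\|\bu\|^2$ for all $\bu$, where $\varsigma>0$. In the system (\ref{sys}) of either flow, replace $P_i$ by
$$
\bu\mapsto\bu-\bg_i(\bg_i\T\bu+w),
$$
where $w$ is a deterministic measurable function of the transition and of time, with $|w|\leq\omega$ on $[s,t]$. Then every solution $(\bu_\alpha)$ satisfies
$$
\max_\alpha\|\bu_\alpha(t)\|\leq\frac{4\sqrt N\beta\,\omega}{\varsigma}+\Gamma_\varsigma(s,t)\max_\alpha\|\bu_\alpha(s)\|,
$$
where $\Gamma_\varsigma(s,t)\to0$ as $t\to\infty$. On a $\delta$-$\mathsf{UJSC}$ network, $\Gamma_\varsigma(s,t)\leq Ce^{-c\varsigma^2(t-s)}$, with $c,C$ depending only on $N,a^\ast,\delta,T$.
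\end{lemma}

\noindent{\it Proof.} Note that $\varsigma^2\leq N$.

\medskip
\noindent{\bf Step 1.} Write one labelled step as $\bu^+=\bu-\bg_id$, with $d=\bg_i\T\bu+w$. Then
\begin{equation}\label{step}
\|\bu^+\|^2\leq\|\bu\|^2-d^2+2dw\leq\|\bu\|^2-\tfrac12d^2+2\omega^2 .
\end{equation}
Also $\bg_i\T\bu^+=(1-\|\bg_i\|^2)d-w$, so $|\bg_i\T\bu^+|\leq|d|+\omega$.

Consider $n$ consecutive steps that contain all labels and lead from $\bu_{\rm in}$ to $\bu_{\rm out}$. Step $l$ moves the vector by at most $|d_l|$, so $|\bg_i\T\bu_{\rm out}|\leq\omega+\sum_l|d_l|$ for every $i$. Hence
$$
\varsigma^2\|\bu_{\rm out}\|^2\leq2N\omega^2+2Nn\sum_ld_l^2 .
$$
Combining this with the sum of (\ref{step}) over the $n$ steps gives
\begin{equation}\label{block}
\|\bu_{\rm out}\|^2\leq\theta(n)\|\bu_{\rm in}\|^2+3n\omega^2,\qquad\theta(n)=\frac{n}{n+\varsigma^2/(4N)} .
\end{equation}
If some label is missing, (\ref{step}) gives the same bound with $1$ in place of $\theta(n)$.

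\medskip
\noindent{\bf Step 2.} Run the chain from $(\alpha,t)$ to time $s$. Cut its labelled jumps into blocks, closing a block as soon as it contains all labels. This gives $J$ complete blocks followed by one incomplete, possibly empty, block. Let $n_l$ be the length of block $l$, with $n_l=0$ for $l>J+1$. Put $\theta_l=\theta(n_l)$ for $l\leq J$ and $\theta_l=0$ for $l>J$.

By Lemma \ref{lem:rep}, $\bu_\alpha(t)=\E\,\mb U$ for a random composition $\mb U$ in which block $1$ is applied last. With $D=\max_\alpha\|\bu_\alpha(s)\|$, inequality (\ref{block}) yields
$$
\|\mb U\|^2\leq\theta_1\cdots\theta_J\,D^2+3\omega^2\sum_{l\geq1}\theta_1\cdots\theta_{l-1}\,n_l .
$$
Condition on the history up to the end of block $l-1$. By the strong Markov property and Lemma \ref{lem:cover}(i), $n_l$ has conditional mean at most $\beta$. As $\theta$ is increasing and concave, $\theta_l$ has conditional mean at most $\theta(\beta)$. Moreover $1-\theta(\beta)\geq\varsigma^2/(5N\beta)$. Therefore
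$$
\E\|\mb U\|^2\leq\Gamma_\varsigma(s,t)^2D^2+\frac{15N\beta^2\omega^2}{\varsigma^2},\qquad
\Gamma_\varsigma(s,t)^2:=\inf_{n\geq0}\Big[\theta(\beta)^n+\max_\alpha\Prob_{\alpha,t}(J<n)\Big].
$$
The stated inequality follows from $\|\E\,\mb U\|^2\leq\E\|\mb U\|^2$.

\medskip
\noindent{\bf Step 3.} A block is completed in every interval in which all labels occur. So if $[s,t]$ contains $M$ non-overlapping good intervals, $J$ stochastically dominates a binomial variable with parameters $M$ and $p_0$. Taking $n=\lfloor p_0M/2\rfloor$ and using Chernoff's bound,
$$
\Gamma_\varsigma(s,t)^2\leq e^{-n\varsigma^2/(5N\beta)}+e^{-p_0M/8}.
$$
By Lemma \ref{lem:cover}(ii), we can let $M\to\infty$ as $t\to\infty$. In the $\delta$-$\mathsf{UJSC}$ case, take $M=\lfloor(t-s)/T_0\rfloor$ and use $\varsigma^2\leq N$. \hfill$\square$

\medskip

We now set up the induction over singular directions. Fix $\by\in\mathbb{R}^m$ and a trajectory of either flow, and put $\mb e_\alpha=\bxi_\alpha-\by$. Let $\mb w_1,\dots,\mb w_r$ be orthonormal right singular vectors for $\sigma_1,\dots,\sigma_r$. Let $\Pi_k$ be the orthogonal projection onto the span of the first $k$, and define
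$$
\omega_k(t)=\max_{i,\alpha}\big|\bh_i\T(\mb I-\Pi_k)\mb e_\alpha(t)+\bh_i\T\by-z_i\big|,\qquad0\leq k\leq r .
$$
Then $\omega_r$ is constant in time, and
\begin{equation}\label{ends}
\omega_r\leq\|\bH\by-\bz\|,\qquad\|\bH\bx_i(t)-\bz\|\leq\sqrt N\,\omega_0(t).
\end{equation}

\begin{lemma}\label{lem:peel}
If $B<\infty$, then for $1\leq k\leq r$ and $t\geq s\geq s_0$,
$$
\omega_{k-1}(t)\leq(1+4\sqrt N\beta)\sup_{[s,t]}\omega_k+\sigma_k\,\Gamma_{\sigma_k}(s,t)\max_\alpha\|\mb e_\alpha(s)\| .
$$
\end{lemma}

\noindent{\it Proof.} Put $\bu_\alpha=\Pi_k\mb e_\alpha$ and $\bg_i=\Pi_k\bh_i$. Then
$$
\Pi_k\big(P_i(\bxi_\alpha)-\by\big)=\bu_\alpha-\bg_i(\bg_i\T\bu_\alpha+w),\qquad w=\bh_i\T(\mb I-\Pi_k)\mb e_\alpha+\bh_i\T\by-z_i .
$$
Along the given trajectory, $w$ is a deterministic function of $(i,\alpha,t)$ bounded by $\omega_k(t)$. On the range of $\Pi_k$ we have $\sum_i(\bg_i\T\bu)^2=\|\bH\bu\|^2\geq\sigma_k^2\|\bu\|^2$. So Lemma \ref{lem:noise} applies to $(\bu_\alpha)$ with $\varsigma=\sigma_k$.

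On the other hand, $|\bh_i\T\mb w_k|\leq\|\bH\mb w_k\|=\sigma_k$ and $\Pi_k-\Pi_{k-1}=\mb w_k\mb w_k\T$. Hence
$$
\omega_{k-1}(t)\leq\omega_k(t)+\sigma_k\max_\alpha\|\bu_\alpha(t)\|.
$$
Inserting the bound of Lemma \ref{lem:noise} completes the proof. \hfill$\square$

\subsection{Proofs of Statements}

\subsubsection{Proof of Theorem \ref{thm:main}: the Upper Bound}

Let $B<\infty$, and let $\by$ be a least squares solution. In Lemma \ref{lem:peel}, let $t\to\infty$ and then $s\to\infty$. This gives
$$
\limsup_t\omega_{k-1}(t)\leq(1+4\sqrt N\beta)\limsup_t\omega_k(t).
$$
By (\ref{ends}), $\limsup_t\|\bH\bx_i(t)-\bz\|\leq\sqrt N(1+4\sqrt N\beta)^r\rho$. The bound follows because $\beta=N(B+2)/p$, $B\geq1$ and $1\leq r\leq\min\{m,N\}$.

\subsubsection{Proof of Theorem \ref{thm:main}: the Lower Bound}

It suffices to assume $R=R_2<\infty$ and to prove $B\leq CR^2$. Fix $k\in\V$.

\medskip
\noindent{\bf Step 1.} Take $\bz=0$, $\bh_k=(0,1)\T$ and $\bx_k(0)=0$. For $i\neq k$, take $\bh_i=(1,0)\T$ and $\bx_i(0)=(0,1)\T$. The second coordinate of the random composition in Lemma \ref{lem:rep} is $0$ or $1$, and it is $1$ if the walk avoids $k$. Its mean is $\bh_k\T\bx_i(t)$, which tends to zero because $\rho=0$. This proves (\ref{hit}).

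\medskip
\noindent{\bf Step 2.} Put $\varphi=1/(8N^{3/2}R)$, and consider the equation given by
$$
\bh_k=(0,1)\T,\quad z_k=1;\qquad\bh_i=(\cos i\varphi,\sin i\varphi)\T,\quad z_i=0\quad(i\neq k).
$$
Start from $\bx_k(0)=(0,1)\T$ and $\bx_i(0)=0$ for $i\neq k$. The point $(0,1)\T$ shows that $\rho\leq N^{3/2}\varphi=1/(8R)$. Hence $\limsup_t|\bh_k\T\bx_i(t)-1|\leq1/8$, and there is $t_0$ with
\begin{equation}\label{big}
\|\bx_i(t)\|\geq3/4\qquad\text{for all }i\in\V,\ t\geq t_0 .
\end{equation}

The set $\mathcal{K}=\{\by\in\bigcup_j\mathcal{A}_j:\|\by\|\leq9/8\}$ contains all initial states and is invariant under every $P_j$. For $j\neq k$, this holds because $P_j$ is a linear orthogonal projection. For $j=k$, note that $N\varphi\leq1/8$. A point of $\mathcal{K}\setminus\mathcal{A}_k$ therefore has first coordinate at most $9/64$ in absolute value, and its image has norm at most $\sqrt{1+(9/64)^2}<9/8$.

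\medskip
\noindent{\bf Step 3.} Group the first $2n$ jumps of the chain into $n$ consecutive pairs. Call a pair \emph{clean} if it contains no unlabelled jump; a jump that does not occur does not spoil a pair. By (\ref{label}), each pair is clean with conditional probability at least $p^2$. The number $Z$ of clean pairs thus satisfies
$$
\E(\cos\varphi)^Z\leq\big(1-p^2(1-\cos\varphi)\big)^n\leq e^{-2}<\tfrac16\qquad\text{for }n=\Big\lceil\frac{2}{p^2(1-\cos\varphi)}\Big\rceil .
$$
On the event $\nu_k>2n$, the first $2n$ jumps all occur and carry linear contractions. A clean pair then contributes $P_jP_{j'}$ with $j\neq j'$ and $j,j'\neq k$. This map has norm $\cos((j-j')\varphi)\leq\cos\varphi$. Lemma \ref{lem:rep} and the invariance of $\mathcal{K}$ give
$$
\|\bx_i(t)\|\leq\tfrac98\Big(\Prob_{i,t}(\nu_k\leq2n)+\tfrac16\Big).
$$
By (\ref{big}), $\Prob_{i,t}(\nu_k\leq2n)\geq1/2$ for all $i$ and all $t\geq t_0$.

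Apply this after every $2n$ jumps, using the strong Markov property. The expected number of jumps until the walk reaches $k$ or time $t_0$ is then at most $2n\sum_{l\geq0}2^{-l}=4n$. Jumps in $[0,t_0]$ add at most $\bar at_0\,\Prob_{i,t}(\text{the walk avoids }k\text{ on }[t_0,t])$ to $\E_{i,t}\nu_k$, and this tends to zero by Step 1. So (\ref{Bnu}) gives $B\leq4n\leq CR^2$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{thm:ujsc}}

Lemma \ref{lem:cover} gives $B<\infty$ and $s_0=0$. Let $D=\max_j\|\bx_j(0)-\by\|$ and $t\geq1$. By (\ref{step}) with $\bg_i=\bh_i$, each projection increases the squared distance to $\by$ by at most $2\omega_r^2$. The chain makes at most $\bar as$ jumps on average in $[0,s]$, so Lemma \ref{lem:rep} gives
$$
\max_\alpha\|\mb e_\alpha(s)\|\leq\big(D^2+2(1+\bar as)\omega_r^2\big)^{1/2}\leq C(D+\sqrt t\,\omega_r),\qquad s\leq t.
$$
Put $I_k=[t-kt/r,\,t]$. For $\tau\in I_{k-1}$, apply Lemma \ref{lem:peel} on $[\tau-t/r,\tau]\subset I_k$. Since $r\leq N$,
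$$
\sup_{I_{k-1}}\omega_{k-1}\leq C\sup_{I_k}\omega_k+C\sigma_ke^{-2c\sigma_k^2t}(D+\sqrt t\,\omega_r).
$$
Now $\sigma_ke^{-2c\sigma_k^2t}\leq Ct^{-1/2}e^{-c\sigma_r^2t}$. Iterating from $k=r$ down to $k=1$ gives $\omega_0(t)\leq C\omega_r+Ct^{-1/2}e^{-c\sigma_r^2t}D$. The theorem follows from (\ref{ends}). \hfill$\square$

\subsubsection{Proof of Proposition \ref{prop}}

After translating by a least squares solution, we may assume $\|\bz\|=\rho$. For any finite composition $F$ of the $P_i$, the point $F(0)$ is linear in $\bz$. Applying the quoted boundedness theorem with $\bz$ equal to each coordinate vector gives $\|F(0)\|\leq C'\rho$, where $C'$ depends only on $\bH$.

By Lemma \ref{lem:rep}, the trajectory $\bx^\circ$ with $\bx_i^\circ(0)=P_i(0)$ satisfies $\|\bx_i^\circ(t)\|\leq C'\rho$. For any admissible trajectory $\bx$, the difference $\bx-\bx^\circ$ is an admissible trajectory for $\bz=0$. Hence $\bH(\bx_i-\bx_i^\circ)\to0$, and we may take $C_{\bH}=1+\sigma_1C'$. \hfill$\square$

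\section{Least Squares Solutions}\label{sec:ls}

On balanced networks the residual of the average state can be brought close to $\rho$. Put
$$
\bar\bx=\frac1N\sum_i\bx_i,\qquad\bd=(\bx_i-\bar\bx)_{i\in\V},\qquad\bv=\bH\bar\bx-\bz .
$$
The distance from $\bx_i$ to the set of least squares solutions is at most
\begin{equation}\label{dist}
\|\bd\|+\sigma_r^{-1}\big(\|\bv\|^2-\rho^2\big)^{1/2}.
\end{equation}
Let $0<\lambda\leq\Lambda$. We consider two settings, in which the inequalities are required for all $t$ and all $\bq\perp\mb1$.
\begin{itemize}
\item[(a)] The flow is (\ref{cp}), the network is balanced, and $\bq\T\bL(t)\bq\geq\lambda\|\bq\|^2$. Here we set
$$
g=\frac{2\lambda+1}{2\sqrt{\lambda(\lambda+1)}} .
$$
\item[(b)] The flow is (\ref{pc}), the network is undirected, and $\lambda\|\bq\|^2\leq\bq\T\bL(t)\bq\leq\Lambda\|\bq\|^2$. Here we set
$$
g=\frac{\Lambda+\lambda}{2\sqrt{\Lambda\lambda}} .
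$$
\end{itemize}

\begin{theorem}\label{thm:sharp}
The following hold in each of the settings (a) and (b).
\begin{itemize}
\item[(i)] For every equation and every admissible initial value, $\limsup_t\|\bv(t)\|\leq g^m\rho$. In setting (a), also $\limsup_t\|\bd(t)\|\leq g^m\rho/\lambda$.
\item[(ii)] For the same trajectories, $\limsup_t\frac1t\int_0^t\|\bv\|^2\leq g^2\rho^2$. If the network is fixed, $\bv(t)$ converges and $\lim_t\|\bv(t)\|\leq g\rho$.
\item[(iii)] Let $m\geq2$ and $\epsilon>0$. For some $N$ and $a^\ast$ there are an undirected network of the setting, an equation with $m$ unknowns and $\rho>0$, and an admissible initial value such that $\limsup_t\|\bv(t)\|\geq(g^{m-1}-\epsilon)\rho$. There is also such an example with a fixed network and $\lim_t\|\bv(t)\|\geq(g-\epsilon)\rho$.
\end{itemize}
\end{theorem}

In setting (a), $\lambda$ is proportional to the gain $K$ of \cite{sah}, and $g^2=1+1/(4\lambda(\lambda+1))$. With (\ref{dist}), part (i) extends the high-gain estimate of \cite[Theorem 6]{sah} to balanced switching networks and to any rank, with an explicit $O(1/K)$ error. Switching has a price. To guarantee the ratio $1+\epsilon$ for small $\epsilon$, it is necessary and sufficient that $\lambda$ be at least of order $\sqrt{1/\epsilon}$ on fixed networks, but of order $\sqrt{m/\epsilon}$ on switching ones.

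In setting (b), the complete graph with equal weights has $g=1$. This case gives \cite[Theorem 8]{sah}.

Our last result allows the graph to be disconnected at every instant.

\begin{theorem}\label{thm:joint}
Let the network be balanced and $\delta$-$\mathsf{UJSC}$ with $\delta\geq1$ and window $T$. Suppose that $\epsilon:=32N^{9/2}T\leq1/(4\sqrt m)$. Then along (\ref{cp}), for every equation and every initial value,
$$
\limsup_t\|\bv(t)\|^2\leq(1+2m\epsilon^2)\rho^2,\qquad\limsup_t\|\bd(t)\|^2\leq2\epsilon^2\rho^2 .
$$
\end{theorem}

In the notation of \cite{sah}, the condition $\delta\geq1$ reads $K\delta\geq1$. With (\ref{dist}), we obtain the conclusion of \cite[Theorem 7]{sah} from every initial value, without full rank and without the assumptions [A1] and [A2] made there.

\subsection{Proof of Theorem \ref{thm:sharp}}

Part (iii) is proved in Appendix B. For (i) and (ii), put $\kappa=g^2-1$ and $\mb S=\bH\bH\T/N$. This matrix has trace one. Let $\mu_1\geq\dots\geq\mu_r>0$ be its positive eigenvalues, and let $v_1,\dots,v_r$ be the coordinates of $\bv$ along corresponding orthonormal eigenvectors. The component of $\bv$ in $\ker\mb S$ is constant and has norm $\rho$.

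Let $\mathcal{Z}=\{\bd\in(\mathbb{R}^m)^N:\sum_i\bd_i=0\}$, and define $\mb G:\mathcal{Z}\to\mathbb{R}^N$ by $(\mb G\bd)_i=\bh_i\T\bd_i$. Its adjoint is $(\mb G^\ast\bq)_i=q_i\bh_i-\bH\T\bq/N$, and
\begin{equation}\label{GG}
\mb G\mb G^\ast=\mb I-\mb S .
\end{equation}

\subsubsection{Part (i) in Setting (a)}

With $\bet=\mb G\bd$, the flow (\ref{cp}) on a balanced network gives
\begin{equation}\label{vd}
\dot\bv=-\mb S(\bv+\bet),\qquad\dot\bd=-\bL\bd-\mb G^\ast(\bv+\bet).
\end{equation}
In particular,
\begin{equation}\label{dd}
\tfrac12\tfrac{d}{dt}\|\bd\|^2\leq-\lambda\|\bd\|^2-\|\bet\|^2-\bet\T\bv .
\end{equation}

Fix $k\leq r$ and write $\mu=\mu_k$. Split $\bv=\ba+\bb$ and $\bet=\bet_a+\bet_b$, where $\ba$ and $\bet_a$ are the projections onto the first $k$ eigenvectors. Set
$$
A=\lambda+1,\qquad\gamma=\frac{\lambda}{2\lambda+1},\qquad\ell=\gamma\mu<\lambda,\qquad\vartheta=\frac{A-\ell}{(2\lambda+1)A},
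$$
and put $A_a=A+2\lambda\ell$ and $A_b=A-\ell$.

Since $\lambda\mu=(2\lambda+1)\ell$, the number $\zeta=\lambda(1+2\ell)/(\lambda-\ell)$ satisfies $\zeta(1-\mu)\leq1$. Use $\bq=\zeta\bet_a+\bet_b$ in the inequality $\|\bd\|^2\geq2\bq\T\mb G\bd-\|\mb G^\ast\bq\|^2$. By (\ref{GG}), this gives $\|\bd\|^2\geq\zeta\|\bet_a\|^2+\|\bet_b\|^2$. Hence
\begin{equation}\label{coerc}
(\lambda-\ell)\|\bd\|^2+\|\bet\|^2\geq A_a\|\bet_a\|^2+A_b\|\bet_b\|^2 .
\end{equation}

Consider the truncated energy
$$
W=\sum_{j\leq k}\frac{v_j^2}{\mu_j}+\vartheta\|\bd\|^2 .
$$
From (\ref{vd})--(\ref{coerc}),
\begin{align*}
\tfrac12\dot W+\gamma\big(\|\ba\|^2+\mu\vartheta\|\bd\|^2\big)\leq{}&-\Big[(1-\gamma)\|\ba\|^2+(1+\vartheta)\ba\T\bet_a+\vartheta A_a\|\bet_a\|^2\Big]\\
&-\vartheta\Big[A_b\|\bet_b\|^2+\bb\T\bet_b\Big].
\end{align*}
The first bracket is nonnegative. Indeed,
$$
(1+\vartheta)^2=\frac{4\big(A-\ell/(2A)\big)^2}{(2\lambda+1)^2},\qquad4(1-\gamma)\vartheta A_a=\frac{4A_aA_b}{(2\lambda+1)^2},
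$$
and $\ell<\lambda$ implies $A_aA_b\geq A^2-\ell+\lambda\ell\geq(A-\ell/(2A))^2$. The second term is at most $\vartheta\|\bb\|^2/(4A_b)=\gamma\kappa\|\bb\|^2$. Thus
\begin{equation}\label{diss1}
\tfrac12\dot W+\gamma\big(\|\ba\|^2+\mu\vartheta\|\bd\|^2\big)\leq\gamma\kappa\|\bb\|^2 .
\end{equation}

We have $v_k^2\leq\mu W\leq\|\ba\|^2+\mu\vartheta\|\bd\|^2$. Gr\"onwall's inequality therefore gives $\limsup v_k^2\leq\kappa\limsup\|\bb\|^2$, where $\|\bb\|^2=\rho^2+\sum_{j>k}v_j^2$. Descending from $k=r$ to $k=1$, we get
$$
\limsup\|\bv\|^2\leq(1+\kappa)^r\rho^2\leq g^{2m}\rho^2 .
$$
Finally, (\ref{dd}) and $\|\bet\|\leq\|\bd\|$ give $\limsup\|\bd\|\leq\limsup\|\bv\|/\lambda$.

\subsubsection{Part (i) in Setting (b)}

Now $\bh_i\T\bx_i=z_i$, so $\mb G\bd=-\bv$. Subtracting the average from (\ref{pc}) gives
$$
\dot\bd=-\mb M\bL\bd,\qquad\mb M=\mb I-\mb G^\ast\mb G\ \text{ on }\mathcal{Z}.
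$$
Let $\bd^\mu$ be the component of $\bd$ in the eigenspace of $\mb M$ with eigenvalue $\mu$. By (\ref{GG}), $\mb G\mb M=\mb S\mb G$. So $\mb S\mb G\bd^\mu=\mu\mb G\bd^\mu$, and also $\|\mb G\bd^\mu\|^2=(1-\mu)\|\bd^\mu\|^2$. It follows that the eigenvalues of $\mb M$ lie in $[0,1]$, that at most $r$ of them lie in $(0,1)$, and that
\begin{equation}\label{vbound}
\|\bd^0\|=\rho,\qquad\|\bv\|^2\leq\sum_{\mu<1}\|\bd^\mu\|^2 .
\end{equation}
If $\mb M=0$, then $\|\bv\|\equiv\rho$ with $\bv$ constant, and (i) and (ii) are trivial. Otherwise fix an eigenvalue $\mu>0$ and put
$$
\ba=\sum_{\mu'\geq\mu}\bd^{\mu'},\qquad\bb=\bd-\ba,\qquad W=\sum_{\mu'\geq\mu}\frac{\|\bd^{\mu'}\|^2}{\mu'} .
$$
Then $\frac12\dot W=-\ba\T\bL\bd$. On $\mathcal{Z}$ we have $\bL=\frac{\Lambda+\lambda}2(\mb I+\mb E)$, with $\|\mb E\|\leq\chi:=\frac{\Lambda-\lambda}{\Lambda+\lambda}$. Moreover,
$$
\ba\T(\mb I+\mb E)\bd\geq\|\ba\|^2-\chi\|\ba\|\|\bd\|\geq\tfrac12\big((1-\chi^2)\|\ba\|^2-\chi^2\|\bb\|^2\big).
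$$
Since $\kappa=\chi^2/(1-\chi^2)$, with $\gamma=\Lambda\lambda/(\Lambda+\lambda)$ we obtain
\begin{equation}\label{diss2}
\tfrac12\dot W+\gamma\|\ba\|^2\leq\gamma\kappa\|\bb\|^2 .
\end{equation}
As $\|\bd^\mu\|^2\leq\mu W\leq\|\ba\|^2$, this gives $\limsup\|\bd^\mu\|^2\leq\kappa\limsup\|\bb\|^2$. Apply it to the eigenvalues in $(0,1)$ in increasing order. By (\ref{vbound}), $\limsup\|\bv\|^2\leq(1+\kappa)^r\rho^2$.

\subsubsection{Part (ii)}

Take the smallest positive eigenvalue in (\ref{diss1}) or (\ref{diss2}). Then $\|\bb\|=\rho$ and $\|\bv\|^2\leq\rho^2+\|\ba\|^2$. Integrating, and using $W\geq0$, proves the bound on the time average.

If $\bz=0$, the same inequalities show that $\bv$ decays exponentially. On a fixed network, the derivative $\dot\bx$ of an admissible trajectory is an admissible trajectory for $\bz=0$. So $\dot\bv$ decays exponentially and $\bv$ converges. Its limit obeys the bound on the time average. \hfill$\square$

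\subsection{Proof of Theorem \ref{thm:joint}}

Let $\dot\bq=-\bL\bq$, with $\bq(s)\perp\mb1$ and $\|\bq(s)\|=1$. By balance,
$$
\tfrac{d}{dt}\|\bq\|^2=-\sum_{i,j}a_{ij}(q_i-q_j)^2\leq0 .
$$
The sorted entries of $\bq(s)$ have a gap of at least $\Delta=N^{-3/2}$. Let $\mathcal{U}$ be the set of nodes above the gap, and let $w(t)=\sum_{i\in\mathcal{U},j\notin\mathcal{U}}a_{ij}(t)$. By balance, the weight across this cut in the other direction is also $w(t)$. Thus $\min_{i\in\mathcal{U}}q_i$ decreases, and $\max_{i\notin\mathcal{U}}q_i$ increases, at rate at most $2w(t)$.

Until $\int_s^tw$ reaches $\Delta/8$, the gap therefore stays at least $\Delta/2$. This value is reached by time $s+T$, because $\delta\geq1$. Hence $\|\bq(s+T)\|^2\leq1-\Delta^3/16$. So the transition matrix of $-\bL$ on $\mathcal{Z}$, over a time $\tau$, has norm at most $(1-\Delta^3/32)^{\lfloor\tau/T\rfloor}$. The integral of this bound over $\tau\geq0$ is $\epsilon$.

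Let $V=\limsup\|\bv\|$ and $D=\limsup\|\bd\|$. By Theorem \ref{thm:ujsc}, both $\bv$ and $\bv+\bet=(\bh_i\T\bx_i-z_i)_i$ are bounded. Variation of constants in the second equation of (\ref{vd}) shows that $D$ is finite and $D\leq\epsilon(V+D)$. Hence $D\leq\frac43\epsilon V$.

The first equation of (\ref{vd}) gives $\limsup|v_k|\leq D$ for each $k$. So $V^2\leq\rho^2+mD^2\leq\rho^2+V^2/9$. It follows in turn that $V^2\leq\frac98\rho^2$, that $D^2\leq2\epsilon^2\rho^2$, and that $V^2\leq(1+2m\epsilon^2)\rho^2$. \hfill$\square$

\section{Examples}\label{sec:examples}

\noindent{\bf Example 1.} Let $N\geq3$, and let node $i$ hear only node $i-1$ (modulo $N$), with any bounded weight whose integral diverges. System (\ref{hop}) is then triangular, and induction on $l$ gives $q_{k+l}(t)\to l$ for $0\leq l<N$. So $B=N-1$, and both flows have a ratio bounded in terms of $N$ and $a^\ast$ alone. The weights may tend to zero, or vanish for arbitrarily long periods. Such networks are neither $\delta$-$\mathsf{UJSC}$ nor $\delta$-$\mathsf{BIJC}$.

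\medskip

\noindent{\bf Example 2.} Take three nodes and unit undirected edges. The edge $\{1,2\}$ is always present, and $\{2,3\}$ is present during the intervals $[n^2,n^2+1]$, $n\geq1$. This network is $\delta$-$\mathsf{BIJC}$ with symmetric weights, so both flows solve every consistent equation \cite{sah}, and Proposition \ref{prop} applies. For $k=3$, however, (\ref{hop}) gives $\dot q_1+\dot q_2=2$ throughout gaps of length $2n$. Hence $B=\infty$ and $R_2=\infty$. The dependence on $\bH$ in Proposition \ref{prop} cannot be removed.

\medskip

\noindent{\bf Example 3.} Take a fixed connected $n$-regular graph, $n\geq3$, with unit weights. Suppose its adjacency eigenvalues other than $n$ lie in $[-2\sqrt{n-1},2\sqrt{n-1}]$, as for a non-bipartite Ramanujan graph. In setting (b) we get $g=n/(n-2)$. So the average state of (\ref{pc}) attains the least squares residual up to the factor $n/(n-2)$, whatever the size and conditioning of the equation.

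\section{Conclusions}\label{sec:conclusions}

On networks with bounded weights, the two flows of \cite{sah} approximate the least squares residual within a factor independent of the equation exactly when the hop number is finite. Under the spectral assumptions of Section \ref{sec:ls}, the worst-case factor for the average state is $g$ on fixed networks, and it grows like $g^m$ under switching.

Some quantitative questions remain open. The two powers of $B$ in Theorem \ref{thm:main} do not match. The switching bounds in Theorem \ref{thm:sharp} differ by one factor $g$. Our examples for the lower bound have a number of nodes exponential in $m$, and we do not know whether polynomially many suffice.

\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lem:cover}}

(i) By (\ref{Bnu}), there is $s_0$ with $\E_{i,t}\nu_k\leq B+1$ for all $i,k$ and $t\geq s_0$. Fix $k$ and stop the chain at time $s\geq s_0$. A trial consists of walking to node $k$ and making one more jump. Its conditional expected number of jumps is at most $B+2$. A further trial is needed to see label $k$ only if that last jump occurs and is unlabelled. By (\ref{label}), this has conditional probability at most $1-p$. So the expected number of jumps until label $k$ occurs, or time $s$ is reached, is at most $(B+2)/p$. Summing over $k$ proves (i).

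\medskip

(ii) By (\ref{hit}), in its form for a general left endpoint, there are times $s=t_0<t_1<\dots<t_{2N}$ with the following property. From any node at time $t_l$, the walk misses any given node during $[t_{l-1},t_l]$ with probability at most $p/4$.

Start the chain in any state at time $t_{2k}$. It fails to visit $k$ during $[t_{2k-1},t_{2k}]$ with probability at most $p/4$. Since $N\geq2$, it fails to jump during $[t_{2k-2},t_{2k-1}]$ with probability at most $p/4$. The jump after its first visit to $k$ is unlabelled with probability at most $1-p$. So label $k$ occurs in $[t_{2k-2},t_{2k}]$ with probability at least $p/2$. By the Markov property, $[s,t_{2N}]$ is good.

\medskip

Now let the network be $\delta$-$\mathsf{UJSC}$. Fix $k$ and $s$, and let $\pi_i(t)$ be the probability that the walk from $(i,t)$ visits $k$ during $[s,t]$. Then $\pi_k=1$, and $\dot\pi_i\geq-\bar a\pi_i+a_{ij}\pi_j$ for all $i\neq k$ and all $j$.

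Suppose $\pi_j\geq b$ on a proper subset $\mathcal{U}\ni k$ at the start of a window of length $T$. Then $\pi_j\geq be^{-\bar aT}$ on $\mathcal{U}$ throughout the window. Some arc from $\mathcal{U}$ to a node $i\notin\mathcal{U}$ has integral at least $\delta$, so $\pi_i\geq b\delta e^{-2\bar aT}$ at the end of the window. After $N-1$ windows,
$$
\min_i\pi_i\geq p_1:=\big(\min\{1,\delta\}e^{-2\bar aT}\big)^{N-1}.
$$
The probability of avoiding $k$ over a time $lNT$ is therefore at most $(1-p_1)^l$. This gives (\ref{hit}), and $\E_{i,t}\nu_k\leq\bar aNT/p_1$ for all $t$. Hence $B<\infty$, and the proof of (i) works with $s_0=0$ and $\beta=N(\bar aNT/p_1+1)/p$. In the proof of (ii), the $t_l$ can be equally spaced, with a spacing that depends only on $N,a^\ast,\delta,T$. \hfill$\square$

\subsection*{B. Proof of Theorem \ref{thm:sharp}(iii)}

We give the equation $n=m-1$ widely separated slow time scales. On each of them, a suitable graph multiplies the residual by almost $g$.

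In setting (b) we may assume $\Lambda>\lambda$, since otherwise $g=1$ and any inconsistent equation on a complete graph will do. In setting (a), choose any $\Lambda>\lambda$. Put $w(x)=x/(1+x)$ in setting (a) and $w(x)=x$ in setting (b).

\medskip
\noindent{\bf Step 1. The graphs.} Take a finite set $\Omega$ and a nonconstant function $b:\Omega\to\{\lambda,\Lambda\}$. Let $f$ be the multiple of $1/w(b)$ that has mean one on $\Omega$, and let $g_0^2$ be the mean of $f^2$. As the proportion of points with $b=\lambda$ tends to $w(\lambda)/(w(\lambda)+w(\Lambda))$,
$$
g_0^2\to\frac{(w(\lambda)+w(\Lambda))^2}{4w(\lambda)w(\Lambda)} .
$$
This limit equals $g^2$ in setting (b), and it tends to $g^2$ as $\Lambda\to\infty$ in setting (a). It thus suffices to approach the ratio $g_0^n$ with $\Omega$, $b$ and $\Lambda$ fixed.

The nodes are $i=(o,\omega_1,\dots,\omega_n)\in\{\pm1\}\times\Omega^n$. Call a vector in $\mathbb{R}^N$ \emph{odd} if it changes sign with $o$. For $1\leq k\leq n$, graph $k$ has weights
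$$
a_{ij}=\frac{b_ib_j}{\sum_lb_l}\quad(i\neq j),\qquad b_i=b(\omega_k).
$$
Its Laplacian satisfies $\bq\T\bL_k\bq=\min_{x\in\mathbb{R}}\sum_ib_i(q_i-x)^2$. So its spectrum on $\mb1^\perp$ lies in $[\lambda,\Lambda]$. For odd $\bq$ we have $(\bL_k\bq)_i=b_iq_i$.

Define the odd vectors
$$
\mb f_k(i)=o\,f(\omega_1)\cdots f(\omega_k)\quad(0\leq k\leq n),\qquad\mb c_k=\mb f_{k-1}-\mb f_k\quad(1\leq k\leq n).
$$
Since $1-f$ has mean zero, the nonzero vectors $\mb1,\mb f_0,\mb c_1,\dots,\mb c_n$ are mutually orthogonal. Also $\|\mb f_n\|=g_0^n\|\mb f_0\|$. For $\tau\in\mathbb{R}^n$ put
$$
\phi(\tau)=\mb f_0-\sum_l\tau_l\mb c_l,\qquad Q_k(\tau)=\sum_iw(b(\omega_k))\,\phi(\tau)_i^2 .
$$
Let $\tau^{(k)}$ consist of $k$ ones followed by zeros, so that $\phi(\tau^{(k)})=\mb f_k$.

For $l\geq k$ we have $\sum_iw(b(\omega_k))\mb f_k(i)\mb c_l(i)=0$. To see this, sum over $\omega_l$ first; when $l=k$, use that $w(b)f$ is constant. Consequently, $\tau^{(k)}$ is the unique minimizer of the strictly convex function $Q_k$ subject to $\tau_1=\dots=\tau_{k-1}=1$.

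\medskip
\noindent{\bf Step 2. The equation.} Let $s>0$ be small and put $s_l=s^{n+1-l}$. All $O(\cdot)$ and $o(\cdot)$ below refer to $s\to0$. Node $i$ holds the equation
$$
y_0+\sum_{l=1}^ns_l\,\mb c_l(i)\,y_l=\mb f_0(i),
$$
divided by its row norm $n_i=1+O(s^2)\geq1$. By orthogonality the system is inconsistent, and $\by=0$ shows that $0<\rho\leq\|\mb f_0\|$.

Let $\bx^l\in\mathbb{R}^N$ collect the $l$-th coordinates of the node states, and put $e_i=x_i^0+\sum_{l\geq1}s_l\mb c_l(i)x_i^l-\mb f_0(i)$. On graph $k$, the flow is the gradient flow of $\frac12\mathcal{D}_k$, where
$$
\mathcal{D}_k(\bx)=\sum_i\frac{e_i^2}{n_i^2}+\sum_{l=0}^n(\bx^l)\T\bL_k\bx^l .
$$
The gradient is taken on the affine space of admissible states. This is the whole space in setting (a), and $\{\mb e=0\}$ in setting (b). Since $\mathcal{D}_k$ is convex and nonnegative, the standard estimates for gradient flows give, for any admissible $\bx'$,
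\begin{equation}\label{gf}
\mathcal{D}_k(\bx(t))\leq\mathcal{D}_k(\bx')+\frac{\|\bx(0)-\bx'\|^2}{t},\qquad\|\bx(t)-\bx(0)\|^2\leq t\,\mathcal{D}_k(\bx(0)).
\end{equation}

Associate with a state the vector $\tau$ given by $\tau_l=s_l\bar x^l$, where $\bar x^l$ is the mean of $\bx^l$. In setting (a), the minimum of $\|\bq-\phi(\tau)\|^2+\bq\T\bL_k\bq$ over $\bq$ equals $Q_k(\tau)$, and it is attained at $\bq=(\mb I+\bL_k)^{-1}\phi(\tau)$. In setting (b), $\bq=\phi(\tau)$ gives $\bq\T\bL_k\bq=Q_k(\tau)$. We need two facts.

\begin{itemize}
\item[(F1)] For bounded $\tau'$, let $\bx'$ have coordinate $0$ equal to the vector $\bq$ just described for $\tau'$, and coordinate $l\geq1$ equal to $(\tau_l'/s_l)\mb1$. Then $\bx'$ is admissible, its coordinate $0$ is bounded, and $\mathcal{D}_k(\bx')\leq Q_k(\tau')$.

\item[(F2)] Let $\bx$ be admissible with $\mathcal{D}_k(\bx)=O(1)$. Then $\mb e$ and all $\bx^l-\bar x^l\mb1$ are $O(1)$. So $\mathcal{D}_{k'}(\bx)=O(1)$ for every $k'$, and $\mb e=\bx^0-\phi(\tau)+O(s)$. By orthogonality, $\bx^0$ and $\tau$ are $O(1)$. Dropping the terms with $l\geq1$ from $\mathcal{D}_k$ now gives $\mathcal{D}_k(\bx)\geq Q_k(\tau)-o(1)$.
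\end{itemize}

\noindent{\bf Step 3. The switching signal.} We use graphs $1,\dots,n$ in turn. We claim that at the end of stage $k$,
\begin{equation}\label{stage}
\mathcal{D}_k(\bx)\leq Q_k(\tau^{(k)})+o(1),\qquad\tau=\tau^{(k)}+o(1),
\end{equation}
uniformly in the state from which stage $1$ began.

Hold graph $1$ for at least one time unit, and until $\mathcal{D}_1\leq Q_1(\tau^{(1)})+s$. This takes finite time by (F1) and (\ref{gf}). Then (F2) and the uniqueness of the minimizer give (\ref{stage}) for $k=1$.

For $k\geq2$, hold graph $k$ for the time $t_k=1/(s\,s_k^2)$. At the start, $\mathcal{D}_k=O(1)$ by (F2). For $l<k$ we have $s_l\leq s\,s_k$. By the second estimate in (\ref{gf}), $\tau_l$ changes by $O(s_l\sqrt{t_k})=O(\sqrt s)$, so it remains $1+o(1)$.

Let $\tau'$ agree with the starting value of $\tau$ in its first $k-1$ entries, and with $\tau^{(k)}$ in the others. The state $\bx'$ of (F1) differs from the starting state by $O(1)$ in the coordinates $l<k$, and by $O(1/s_k)$ in the others. By the first estimate in (\ref{gf}), at the end of the stage
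$$
\mathcal{D}_k\leq Q_k(\tau')+O(s)=Q_k(\tau^{(k)})+o(1).
$$
Now (F2) and the uniqueness of the constrained minimizer give (\ref{stage}).

At the end of stage $n$, the residual $\bv$ has entries $(\bar x^0-\phi(\tau)_i)/n_i$. Since $\phi(\tau)\perp\mb1$,
$$
\|\bv\|\geq(1-o(1))\|\phi(\tau)\|=(g_0^n-o(1))\|\mb f_0\|\geq(g_0^n-o(1))\rho .
$$
Fix a small $s$ and an admissible initial value, and repeat the $n$ stages forever. The bound then holds at arbitrarily large times, which proves the first assertion.

For $n=1$ only one graph is used, so the network is fixed and $\bv$ converges by part (ii). Adding zero columns extends this example to every $m\geq2$, which proves the second assertion. \hfill$\square$

\end{document}
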